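# On the Worst-case Gap of the Multi-commodity Formulation for Two-level Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the LP-bound of the multi-commodity formulation of the two-level uncapacitated facility location (TUFL) problem can be from the maximum profit. Profits are arbitrary, fixed costs are nonnegative, and all values are measured from the worst feasible solution.

For instances in which each level contains a facility without fixed cost, we prove that the worst-case ratio of the integer optimum to the LP-optimum is exactly $\alpha=0.67967\ldots$, an explicit algebraic number. This ratio does not improve if all valid inequalities on any fixed number of clients are added. Without the assumption of free facilities, the ratio is at least $\alpha(1-1/N)$, where $N$ is the size of the smaller level, and we still obtain a deterministic polynomial-time $\alpha$-approximation algorithm. The best earlier guarantee that we know of is $1/2$.

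For $\ell\ge2$ levels, each with a free facility, we determine the worst-case ratio to within $1/\ell^2$. It always exceeds $1/2$, and it equals $1/2+(1+o(1))\ln\ell/(4\ell)$. The main tool is a sharp bound on the probability that a random vertex set contains no edge of a weighted hypergraph.

*Subject classification:* Facility Location: Discrete; Integer Programming: Relaxations; Analysis of Algorithms: Worst-case Bounds.

---

In the two-level uncapacitated facility location (TUFL) problem, each client is served by a pair consisting of a minor and a major facility. The client yields a profit that depends on the pair, and each open facility incurs a fixed cost. Aardal, Labbé, Leung and Queyranne (1994) studied the polytope of a multi-commodity formulation, MC, of this problem. They expected its LP-relaxation to be fairly tight, and reported 9 percent as the largest gap among the examples they had constructed. The question we address is how large the gap can really be.

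Since a net profit may be zero or negative, a relative gap needs a reference value. Following the approach of Cornuéjols, Fisher and Nemhauser (1977), we measure profits from the worst feasible solution. For the one-level problem with this shifted objective, Ageev and Sviridenko (1999) obtained the guarantee $2(\sqrt2-1)\approx0.828$ by randomized rounding. Bumb (2001) applied independent rounding to the two-level problem and obtained 0.47. Zhang and Ye (2002) obtained 0.5 for any number of levels, and to our knowledge this has not been improved. The guarantees of Aardal, Chudak and Shmoys (1999) and Zhang (2006) concern cost minimization with metric distances, and do not apply here.

The difficulty with two levels is that the pairs used by a client in a fractional solution overlap. The events that these pairs are open are therefore dependent, even if the facilities are opened independently. We show that, for suitable opening probabilities, disjoint pairs are the worst case. This leads to the exact ratio $0.67967\ldots$ for instances with a free facility on each level, which is a gap of 32.03 percent.

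Section 1 gives the formulation and states the main results. In Section 2 we prove two probability inequalities. The first extends to unequal vertex loads a bound that, for equal loads, follows from Finner (1992) and Pelekis, Ramon and Wang (2015). In Section 3 these inequalities are used to round the LP-relaxation. Section 4 presents matching examples, and shows that neither inequalities on a bounded number of clients nor the inequalities that Aardal et al. (1994) derived by forbidding idle facilities improve the worst case. Section 5 treats more than two levels.

## 1 The Multi-commodity Formulation and Its Gap

Let $M$ be a set of $m$ clients, $J$ a set of $p$ minor facilities and $K$ a set of $q$ major facilities. The profits $c_{ijk}$ are arbitrary. Throughout the paper, the fixed costs $f_j$ and $g_k$ are nonnegative. The formulation is

$$\text{(MC):}\qquad \max\ \sum_{i\in M}\sum_{j\in J}\sum_{k\in K}c_{ijk}x_{ijk}-\sum_{j\in J}f_jy_j-\sum_{k\in K}g_kz_k$$

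subject to

$$\sum_{j\in J}\sum_{k\in K}x_{ijk}=1\quad\text{for all }i, \tag{1}$$

$$\sum_{k\in K}x_{ijk}\le y_j\quad\text{for all }i,j,\qquad\qquad \sum_{j\in J}x_{ijk}\le z_k\quad\text{for all }i,k, \tag{2}$$

$$x\ge0,\qquad 0\le y\le1,\qquad 0\le z\le1, \tag{3}$$

with $y$ and $z$ integer valued. Let $\bar X_{\rm MC}$ be the polytope defined by (1)–(3), and let $P_{\rm MC}$ be the convex hull of the feasible solutions.

By (1), subtracting a constant from all profits of one client changes all objective values equally. We may thus assume that $\min_{j,k}c_{ijk}=0$ for every $i$. A worst solution opens all facilities and earns nothing, so its value is $-F$, where $F=\sum_jf_j+\sum_kg_k$. Measured from this value, the objective is

$$W(x,y,z)=\sum_{i,j,k}c_{ijk}x_{ijk}+\sum_jf_j(1-y_j)+\sum_kg_k(1-z_k). \tag{4}$$

Let $W_{\rm IP}$ and $W_{\rm LP}$ be the maxima of $W$ over $P_{\rm MC}$ and $\bar X_{\rm MC}$. The *ratio* of an instance with $W_{\rm LP}>0$ is $W_{\rm IP}/W_{\rm LP}$, and its *gap* is one minus the ratio. Aardal et al. (1994) do not specify a reference value, so their figure of 9 percent need not refer to this measure.

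**Example 1**

Let $M=J=K=\{1,2,3\}$ and let all fixed costs be 1. Let $c_{ijk}=1$ if $j+k\equiv i \pmod 3$, and $c_{ijk}=0$ otherwise. If $p'$ minor and $q'$ major facilities are open, at most $\min\{3,p'q'\}\le p'+q'-1$ clients yield a profit. Hence the maximum net profit is $-1$.

An optimal LP-solution, of net profit 1, gives the value $1/3$ to all $y_j$, all $z_k$ and all profitable $x_{ijk}$. As $F=6$, the ratio is $5/7$. The projection of this point onto either level is the average of three integer one-level solutions. It therefore satisfies every facet-defining inequality lifted from the one-level problem by Aardal et al. (1994, Theorem 5). ∎

### 1.1 Results for Two Levels

A facility is *free* if its fixed cost is zero. An instance is *anchored* if each level contains a free facility. This is the case, for example, when a dummy pair of facilities models the option of leaving a client unserved. Define

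$$r_0=\sqrt{\frac{9-\sqrt{21}}{10}},\qquad b=1-(1-r_0^2)^3,\qquad a=r_0-\frac b3,\qquad \alpha=\frac{b}{a+b}=0.67967\ldots \tag{5}$$

The following two theorems are proved in Sections 3 and 4.

**Theorem 1**

(a) *Every anchored instance has a feasible solution with $W\ge\alpha W_{\rm LP}$. Such a solution can be found in deterministic polynomial time.*

(b) *For every $\epsilon>0$ there is an anchored instance with ratio less than $\alpha+\epsilon$.*

**Theorem 2** *For every instance with nonnegative fixed costs, anchored or not,*

(a) $W_{\rm IP}\ge\alpha\,(1-1/\min\{p,q\})\,W_{\rm LP}$, *and*

(b) *a feasible solution with $W\ge\alpha W_{\rm IP}$ can be found in deterministic polynomial time.*

### 1.2 Results for $\ell$ Levels

With $\ell\ge2$ levels, a *route* $R$ consists of one facility from each level. The input lists a profit $c_{iR}$ for each client and route, and a fixed cost $f_v\ge0$ for each facility $v$. Constraints (1) and (2) become $\sum_Rx_{iR}=1$ and $\sum_{R\ni v}x_{iR}\le y_v$. The function $W$, the ratio and anchored instances are defined as before.

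Let $\alpha_\ell$ be the infimum of the ratio over anchored instances. For real $\nu\ge1$, let

$$\mu_\ell(\nu)=\min_{0<r\le1}\frac{r}{1-(1-r^\ell)^\nu},\qquad A_\ell(\nu)=\frac1{1-1/\nu+\mu_\ell(\nu)}, \tag{6}$$

and put $\underline\alpha_\ell=\inf_{\nu\ge1}A_\ell(\nu)$. The next theorem is proved in Section 5.

**Theorem 3** *Let $\ell\ge2$.*

(a) $\displaystyle \frac12<\underline\alpha_\ell\le\alpha_\ell\le\inf_{n=1,2,\ldots}A_\ell(n)\le\underline\alpha_\ell+\frac1{\ell^2}.$

(b) $\displaystyle \alpha_\ell=\frac12+(1+o(1))\frac{\ln\ell}{4\ell}$ *as $\ell\to\infty$.*

(c) *For fixed $\ell$ and $\epsilon>0$, a randomized polynomial-time algorithm finds, for every instance with nonnegative fixed costs, a feasible solution with $\mathbf E\,W\ge(\underline\alpha_\ell-\epsilon)W_{\rm IP}$.*

For $\ell=3$, numerical evaluation of $\underline\alpha_3$ and $A_3(5)$ gives $\alpha_3\approx0.626$.

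## 2 The Probability that No Edge is Open

Consider a hypergraph whose edges $R$ have weights $w_R\ge0$. Let $s=\sum_Rw_R$ be the *total weight*, and let $t_v=\sum_{R\ni v}w_R$ be the *load* of vertex $v$. The vertices are opened independently at random, and an edge is *open* if all its vertices are open. We write $Q$ for the probability that no edge is open. Raising the opening probabilities, or adding edges, cannot increase $Q$.

We shall twice use the following consequence of concavity. For $0<\theta\le1$,

$$\frac{\xi-1}{\xi^\theta-1}\ \text{ is nondecreasing in }\xi>1. \tag{7}$$

### 2.1 Uniform Hypergraphs

**Theorem 4** *Suppose that every edge has $\ell$ vertices, and that each vertex $v$ is open with probability at least $(1-e^{-t_v})^{1/\ell}$. Then $Q\le e^{-s}$.*

Equality holds if the edges are disjoint and the probabilities are exactly those stated.

Pelekis, Ramon and Wang (2015) deduced from the inequality of Finner (1992) that $Q\le\prod_R(1-\Pr[R\text{ is open}])^{\lambda_R}$ for every fractional matching $\lambda$. This gives Theorem 4 when all loads are equal. It does not suffice in general: for a star with $d$ edges of weight $s/d$, that bound tends to 1 as $d$ grows. As in the usual proof of Finner's inequality, we apply Hölder's inequality to one vertex at a time. The additional ingredient is a monotonicity property that becomes useful when the vertices are taken in order of increasing load.

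**Proof.** We may assume that all weights and loads are positive, and that $v$ is open with probability exactly $\pi(t_v)$, where $\pi(t)=(1-e^{-t})^{1/\ell}$. For $d=0,\ldots,\ell$ and $t>0$, let

$$B_d(t)=\bigl(1-\pi(t)^d\bigr)^{1/t}.$$

Thus $B_0(t)=0$ and $B_\ell(t)=e^{-1}$.

First, we show that each $B_d$ is nondecreasing. Let $\theta=d/\ell>0$ and $L(t)=-\ln(1-(1-e^{-t})^\theta)$. With $\xi=1/(1-e^{-t})$ we have

$$L'(t)=\theta\,\frac{\xi-1}{\xi^\theta-1}.$$

Since $\xi$ decreases with $t$, (7) shows that $L$ is concave. As $L(0)=0$, the quotient $L(t)/t$ is nonincreasing. Hence $B_d(t)=e^{-L(t)/t}$ is nondecreasing.

Next, number the vertices $1,\ldots,n$ so that $t_1\le\cdots\le t_n$. For $v=0,\ldots,n$, let $d_v(R)=|R\cap\{1,\ldots,v\}|$. Let $E_v$ be the random set of edges $R$ such that all vertices of $R\setminus\{1,\ldots,v\}$ are open, and define

$$\Phi_v(t)=\prod_{R\in E_v}B_{d_v(R)}(t)^{w_R}.$$

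For every $t$, the variable $\Phi_0(t)$ is the indicator that no edge is open, and $\Phi_n(t)=e^{-s}$. Moreover, $\Phi_v(t_v)\le\Phi_v(t_{v+1})$ for $1\le v<n$. It therefore suffices to prove that

$$\mathbf E\,\Phi_{v-1}(t_v)\le\mathbf E\,\Phi_v(t_v)\qquad\text{for }v=1,\ldots,n. \tag{8}$$

Condition on the states of the vertices $v+1,\ldots,n$. This determines $E_v$. Edges not containing $v$ contribute the same factors to both sides of (8). Let $D$ be the set of edges of $E_v$ that contain $v$. These edges belong to $E_{v-1}$ exactly when $v$ is open, and no other edge containing $v$ belongs to $E_{v-1}$.

Put $\pi=\pi(t_v)$ and $\lambda_R=w_R/t_v$, so that $\sum_{R\in D}\lambda_R\le1$. Let $X_R=1-\pi^{d_v(R)-1}$ if $v$ is open, and $X_R=1$ otherwise. By Hölder's inequality, the contribution of $D$ to the left-hand side of (8) is

$$\mathbf E\prod_{R\in D}X_R^{\lambda_R}\ \le\ \prod_{R\in D}(\mathbf E X_R)^{\lambda_R}=\prod_{R\in D}\bigl(1-\pi^{d_v(R)}\bigr)^{\lambda_R}=\prod_{R\in D}B_{d_v(R)}(t_v)^{w_R}.$$

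The last product is the contribution of $D$ to the right-hand side. ∎

### 2.2 Forests

Theorem 4 leads to the lower bound $\underline\alpha_\ell$, in which $\nu$ plays the role of the number of disjoint routes used by a client. To obtain the exact ratio for two levels, we must exploit that this number is an integer. We do so by showing that forests other than matchings stay a constant factor away from equality. Let

$$\psi(t)=\max\Bigl\{1-\tfrac23e^{-t},\ \sqrt{1-e^{-t}}\Bigr\}.$$

**Proposition 5** *Consider a weighted forest that has a vertex of degree at least two. If each vertex $v$ is open with probability at least $\psi(t_v)$, then $Q\le\frac{17}{18}e^{-s}$.*

**Proof.** The components are independent, and Theorem 4 applies to each of them. It is thus enough to treat a tree $T$ with at least two edges and with probabilities exactly $\psi(t_v)$. Write

$$1-\psi(t)=\gamma(t)e^{-t},\qquad\text{where}\quad \gamma(t)=\min\Bigl\{\frac23,\ \frac1{1+\sqrt{1-e^{-t}}}\Bigr\}.$$

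The function $\gamma$ is nonincreasing and takes values in $[\frac12,\frac23]$. From $1-\psi(t)^2\le e^{-t}$ we get

$$\psi(t)\le\frac1{\gamma(t)}-1. \tag{9}$$

We use induction on the number of edges.

*Case 1: $T$ is a star.* The center has load $s$, and there are at least two leaves, whose loads sum to $s$. With $\gamma=\gamma(s)$, inequality (9) gives

$$e^sQ\le\gamma+\frac49\Bigl(\frac1\gamma-1\Bigr).$$

The right-hand side is convex in $\gamma$. It equals $17/18$ at $\gamma=1/2$ and $8/9$ at $\gamma=2/3$.

*Case 2: $T$ is a path with three edges.* Let $u$ and $v$ be the inner vertices, and put $\gamma_u=\gamma(t_u)$ and $\gamma_v=\gamma(t_v)$. If no edge is open, then either $u$ and $v$ are both closed, or one of them is open and its two neighbors are closed. In each of these three events, the two closed vertices have total load at least $s$. Hence

$$e^sQ\le\gamma_u\gamma_v+\frac23\Bigl(\frac1{\gamma_u}-1\Bigr)\gamma_v+\frac23\Bigl(\frac1{\gamma_v}-1\Bigr)\gamma_u.$$

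This expression is convex in each variable separately. Its values at the four corners of $[\frac12,\frac23]^2$ are $11/12$, $17/18$, $17/18$ and $8/9$.

*Case 3: $T$ is any other tree.* Deleting all leaves of $T$ gives a tree $T^\circ$ with at least two vertices. Let $u$ be a leaf of $T^\circ$, and let $v$ be its neighbor in $T^\circ$. If $T^\circ$ is a single edge, label its ends so that $v$ is adjacent to at least two leaves of $T$. This is possible because we are not in Case 2.

Let $T'$ be obtained from $T$ by deleting $u$ and the leaves adjacent to $u$. Then $T'$ has at least two edges. This follows from the labeling if $T^\circ$ is a single edge. Otherwise $T'$ contains an edge of $T^\circ$ and a pendant edge at another leaf of $T^\circ$.

Let $w$ be the weight of $uv$, let $w'$ be the total weight of the other edges at $u$, and let $t$ be the load of $v$ in $T$. Its load in $T'$ is $t-w$, and the other loads in $T'$ are unchanged.

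Let $Q_0$ and $Q_1$ be the probabilities that $T'$ has no open edge, given that $v$ is closed and open respectively. Clearly $Q_0\ge Q_1$. Let $S_0$ and $S_1$ be the corresponding probabilities that no edge at $u$ is open. Theorem 4, applied to the star at $u$ without and with the edge $uv$, gives

$$S_0\le e^{-w'},\qquad S:=(1-\psi(t))S_0+\psi(t)S_1\le e^{-w-w'}.$$

Since $\gamma$ is nonincreasing, $1-\psi(t)\le e^{-w}(1-\psi(t-w))$. Therefore

$$\begin{aligned}Q&=(1-\psi(t))S_0Q_0+\psi(t)S_1Q_1\\&=(1-\psi(t))S_0(Q_0-Q_1)+SQ_1\\&\le e^{-w-w'}\bigl[(1-\psi(t-w))(Q_0-Q_1)+Q_1\bigr].\end{aligned}$$

The bracket is the probability that $T'$ has no open edge when the opening probabilities are computed from the loads in $T'$. By induction it is at most $\frac{17}{18}e^{-(s-w-w')}$. ∎

## 3 Rounding the LP-relaxation

As in Ageev and Sviridenko (1999), the opening probability of a facility will depend affinely on its LP-value, here up to a cap at 1. With $a$ and $b$ as in (5), let

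$$\phi(t)=\min\{1,\ a+bt\}.$$

We need the following estimates, which are verified in Appendix A:

$$0.3892<a<0.3894,\qquad 0.8260<b<0.8261, \tag{10}$$

$$\phi(t)\ge\psi(1.7\,t)\quad\text{for all }t\ge0. \tag{11}$$

**Proposition 6** *Consider a weighted forest of total weight $s\le1$. If each vertex $v$ is open with probability at least $\phi(t_v)$, then some edge is open with probability at least $bs$.*

**Proof.** We must show that $Q\le1-bs$. We may assume that $s>0$. Note that $1-b>0.1739$.

*Case 1: Some vertex has degree at least two.* By (11), Proposition 5 applies after the weights are multiplied by 1.7. Hence $Q\le\frac{17}{18}e^{-1.7s}$. This bound is convex in $s$. It is less than 1 at $s=0$ and less than $0.1726$ at $s=1$, so it is at most $1-bs$ on $[0,1]$.

*Case 2: The edges form a matching of size $n$.* If $a+bw_R\ge1$ for some edge $R$, then $Q=0$. Otherwise, by concavity of $\ln(1-r^2)$,

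$$Q\le\prod_R\bigl(1-(a+bw_R)^2\bigr)\le\bigl(1-(a+bs/n)^2\bigr)^n.$$

For $n\le2$ we use $(a+bs/n)^2\ge4abs/n\ge1.2\,s/n$. This gives $Q\le1-1.2s$ for $n=1$, and $Q\le(1-0.6s)^2\le1-0.84s$ for $n=2$.

Let $n\ge3$ and $\eta_n=(a+b/n)^2<1$. Since $a>b/3$,

$$(a+bs/n)^2-s\eta_n=(1-s)(a^2-sb^2/n^2)\ge0.$$

Hence $Q\le(1-s\eta_n)^n$. By convexity in $s$, it remains to show that $(1-\eta_n)^n\le1-b$.

For $n=3$ this holds with equality, by (5). For $n=4$ we have $a+b/4>0.5957$, so $(1-\eta_4)^4<0.6452^4<0.1733$. Finally, $n\ln(1-(a+b/n)^2)$ is concave for real $n\ge3$, being the perspective of a concave function. Its value at 4 is smaller than its value at 3, so it decreases for $n\ge4$. ∎

**Proof of Theorem 1(a).** Let $(x,y,z)$ be an optimal LP-solution. To treat both levels at once, write $f_v$ and $y_v$ for the fixed cost and the LP-value of any facility $v\in J\cup K$. Let $C=\sum_{i,j,k}c_{ijk}x_{ijk}$ and $Y=\sum_vf_vy_v$, so that $W_{\rm LP}=C+F-Y$.

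For client $i$, let $0=\tau_{i0}<\tau_{i1}<\cdots$ be the distinct values of its profits. For $h\ge1$, consider the bipartite graph of pairs $(j,k)$ with $c_{ijk}\ge\tau_{ih}$, weighted by $x_{ijk}$. By (1) its total weight $s_{ih}$ is at most 1, and by (2) the load of each vertex $v$ is at most $y_v$. Furthermore,

$$C=\sum_i\sum_{h\ge1}(\tau_{ih}-\tau_{i,h-1})s_{ih}. \tag{12}$$

If this graph has a cycle, increase and decrease the weights alternately along the cycle until one of them becomes zero, and delete that edge. The loads and the total weight do not change. Repeating this step gives a forest $T_{ih}$.

For a set $S$ of facilities, define

$$U(S)=\sum_i\sum_{h\ge1}(\tau_{ih}-\tau_{i,h-1})\,\mathbf 1[S\text{ contains an edge of }T_{ih}]+\sum_{v\notin S}f_v. \tag{13}$$

Open $S$ and the free facilities, and assign every client to its best open pair. This solution is feasible because the instance is anchored, and it has $W\ge U(S)$.

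Now include each facility $v$ in $S$ independently with probability $\phi(y_v)$. By Proposition 6 and (12),

$$\mathbf E\,U(S)\ge bC+(1-a)F-bY=bW_{\rm LP}-(a+b-1)F.$$

For any independent opening probabilities, the probability that a forest has no open edge can be computed by dynamic programming from the leaves. The method of conditional expectations therefore finds, in polynomial time, a set $S^*$ with $U(S^*)\ge\mathbf E\,U(S)$. All arithmetic can be done exactly in the fixed number field $\mathbf Q(r_0)$.

Let $W^*$ be the better of the values of the solutions obtained from $S^*$ and from the empty set. Then $W^*\ge U(\emptyset)=F$. Since $a+b>1$,

$$W^*\ge bW_{\rm LP}-(a+b-1)W^*,$$

which is the inequality $W^*\ge\alpha W_{\rm LP}$. ∎

**Proof of Theorem 2.** Given a pair $(j,k)$, set $f_j$ and $g_k$ to zero. The new instance is anchored. By (4), its objective $W'$ satisfies $W-f_j-g_k\le W'\le W$ on $\bar X_{\rm MC}$, and $W'=W$ whenever $y_j=z_k=1$.

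For part (b), apply Theorem 1(a) to each of the $pq$ instances obtained in this way, and keep the solution with the largest $W$. If $(j,k)$ is open in an optimal solution, then $W'_{\rm LP}\ge W_{\rm IP}$. The solution found for this pair has $W\ge W'\ge\alpha W_{\rm IP}$.

For part (a), we may assume that $N=\min\{p,q\}\ge2$. Choose $j$ and $k$ of minimum fixed cost, and let $\delta=f_j+g_k$. Theorem 1(a) gives $W_{\rm IP}\ge\alpha(W_{\rm LP}-\delta)$. Opening only $j$ and $k$ shows that $W_{\rm IP}\ge(N-1)\delta$. Hence $\alpha W_{\rm LP}\le W_{\rm IP}+\delta\le\frac N{N-1}W_{\rm IP}$. ∎

## 4 Worst-case Instances

### 4.1 Clients with Disjoint Routes

Let $\ell\ge2$ and $N\ge n\ge1$ be integers, and let $\mu=\mu_\ell(n)$. Taking $r=1$ in (6) shows that $\mu\le1$. The anchored instance $I(\ell,n,N)$ is defined as follows:

- Each level has one free facility and $N$ *ordinary* facilities of fixed cost $1/(\ell N)$. Thus $F=1$.
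- There is one client for each ordered $n$-tuple of pairwise disjoint routes of ordinary facilities.
- A client yields the profit $\mu/m$ on each of its $n$ routes, where $m$ is the number of clients, and zero on all other routes.

**Proposition 7** *The instance $I(\ell,n,N)$ has $W_{\rm LP}\ge1/A_\ell(n)$ and $W_{\rm IP}\le1+\ell n^2/N$.*

**Proof.** Give every ordinary facility the value $1/n$, and split each client equally among its $n$ routes. This LP-solution has value $\mu+1-1/n=1/A_\ell(n)$.

Consider an integer solution that opens fractions $r_1,\ldots,r_\ell$ of the ordinary facilities on the $\ell$ levels, and let $r$ be the mean of these fractions. A uniformly random client is obtained by drawing $n$ facilities without replacement on each level. Drawing with replacement gives a repetition with probability at most $\ell n^2/N$, and conditional on no repetition it has the same distribution. The fraction of clients with an open profitable route is therefore at most

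$$1-(1-r_1\cdots r_\ell)^n+\frac{\ell n^2}N\ \le\ 1-(1-r^\ell)^n+\frac{\ell n^2}N\ \le\ \frac r\mu+\frac{\ell n^2}N. \tag{14}$$

The closed facilities contribute $1-r$ to $W$. Hence $W\le1+\ell n^2/N$. ∎

**Proof of Theorem 1(b).** We have $(1-(1-r^2)^3)/r=3r-3r^3+r^5$. The derivative $3-9r^2+5r^4$ changes sign in $(0,1]$ only at $r_0$, where it passes from positive to negative. Thus $\mu_2(3)=r_0/b$, and

$$\frac1{A_2(3)}=\frac23+\frac{r_0}b=\frac{a+b}b=\frac1\alpha.$$

Apply Proposition 7 to $I(2,3,N)$ with $N$ large. ∎

### 4.2 Adding Valid Inequalities

Aardal et al. (1994, Section 3) strengthened MC by forbidding open facilities without clients. This gave the constraints

$$\sum_{i\in M}\sum_{k\in K}x_{ijk}\ge y_j\qquad\text{for all }j\in J, \tag{15}$$

and, for $J'\subseteq J$ with $1\le|J'|<m$, the inequalities

$$\sum_{i\in M}\sum_{j\in J'}\sum_{k\in K}x_{ijk}\ge\sum_{j\in J'}y_j+(m-|J'|)\Bigl(1-\sum_{j\notin J'}y_j\Bigr), \tag{16}$$

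together with their counterparts for the major facilities. They left open how effective these inequalities are. We show that they do not improve the worst case, even in combination with a much larger class.

An inequality *involves* client $i$ if some $x_{ijk}$ has a nonzero coefficient. The use of random instances without short cycles to defeat local inequalities is well established (see Arora et al., 2006).

**Theorem 8** *For every integer $h\ge2$ and every $\epsilon>0$, there are an anchored two-level instance and a point $(x,y,z)\in\bar X_{\rm MC}$ with $W_{\rm IP}<(\alpha+\epsilon)W(x,y,z)$ such that the point satisfies*

1. *inequalities (15) and (16) on both levels, and*
2. *every valid inequality for $P_{\rm MC}$ that involves at most $h$ clients.*

**Proof.** Fix $\eta>0$, and let $D=\lceil\eta^{-2}\rceil$ and $\mu=\mu_2(3)$. Draw $DN$ clients of $I(2,3,N)$ independently and uniformly, and give each the profit $\mu/(DN)$ on its three routes. There are $4^N$ sets of ordinary facilities. By Hoeffding's inequality and (14),

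$$W_{\rm IP}\le1+18/N+\eta \tag{17}$$

with probability at least $1-4^Ne^{-2N}$.

Join each client to its six facilities. A client is joined to two given facilities with probability at most $9/N^2$. The expected number of cycles through exactly $d$ clients is thus at most $(DN)^d(2N)^d(9/N^2)^d=(18D)^d$. Let $\Gamma=\sum_{d=2}^h(18D)^d$. For large $N$, Markov's inequality gives an outcome that satisfies (17) and has at most $2\Gamma$ cycles through at most $h$ clients.

Delete one client from each such cycle. Then add, for each facility, a *dummy* client all of whose profits are zero. Inequality (17) remains true.

Let $j_0$ and $k_0$ be the free facilities. Define the point as follows:

- The free facilities have value 1, and the ordinary facilities have value $1/3$.
- Each non-dummy client is split equally among its three routes.
- The dummy of minor facility $j$ sends $y_j$ along $(j,k_0)$ and the rest along $(j_0,k_0)$. Dummies of major facilities are treated symmetrically.

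The value of this point is at least $\mu(1-2\Gamma/(DN))+2/3$, which tends to $1/\alpha$. For small $\eta$ and large $N$, we obtain $W_{\rm IP}<(\alpha+\epsilon)W(x,y,z)$.

The dummy of $j$ ensures (15). In (16), the dummies of the facilities in $J'$ contribute at least $\sum_{j\in J'}y_j$ to the left-hand side. By (1) and (2), each of the other $m-|J'|$ clients contributes at least $1-\sum_{j\notin J'}y_j$. The major level is symmetric.

Finally, fix a set $M'$ of at most $h$ clients. Its non-dummy clients and their facilities form a forest. These clients can therefore be ordered so that each shares at most one facility with the set of its predecessors. We construct a random feasible solution by treating them in this order:

- A client with no shared facility picks one of its three routes uniformly.
- If the shared facility is open, the client picks the route through it.
- If the shared facility is closed, the client picks one of its other two routes uniformly.

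In each case, the two facilities of the chosen route are open and the client's other four facilities are closed. By induction, each route is picked with probability $1/3$, and each of these facilities is open with probability $1/3$.

Open each remaining ordinary facility with probability $1/3$, and open $j_0$ and $k_0$. A dummy uses its own facility, paired with the free facility of the other level, whenever its own facility is open. All clients not yet assigned use $(j_0,k_0)$.

The mean of this random solution lies in $P_{\rm MC}$. It agrees with our point on $y$, on $z$, and on the variables of all clients in $M'$. Hence the point satisfies every valid inequality that involves only clients in $M'$. ∎

## 5 More than Two Levels

With three or more levels, the routes of a client cannot in general be reduced to a forest. We use Theorem 4 directly. We also use the minimax theorem of Sion (1958), in the following form. Let $\Lambda(\kappa,t)$ be continuous on a product of intervals, the second of which is compact. If $\Lambda$ is quasi-convex in $\kappa$ and quasi-concave in $t$, then $\inf_\kappa\max_t\Lambda=\max_t\inf_\kappa\Lambda$.

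**Proof of Theorem 3.** For $\kappa>0$ and $0\le t\le1$, let

$$\Lambda(\kappa,t)=1-t+\frac{(1-e^{-\kappa t})^{1/\ell}}{1-e^{-\kappa}},\qquad\lambda(\kappa)=\max_{0\le t\le1}\Lambda(\kappa,t).$$

The substitution $r=(1-e^{-\kappa/\nu})^{1/\ell}$ in (6) gives

$$\mu_\ell(\nu)=\inf_{\kappa>0}\frac{(1-e^{-\kappa/\nu})^{1/\ell}}{1-e^{-\kappa}},\qquad\frac1{A_\ell(\nu)}=\inf_{\kappa>0}\Lambda(\kappa,1/\nu). \tag{18}$$

Since $1-(1-r^\ell)^\nu\le\min\{1,\nu r^\ell\}\le\nu^{1/\ell}r$, we also have

$$\nu^{-1/\ell}\le\mu_\ell(\nu)\le1,\qquad\text{and hence}\qquad\tfrac12<A_\ell(\nu)\le1. \tag{19}$$

*The rounding.* Fix $\kappa\ge1.2$, and put $\beta=1-e^{-\kappa}$ and $\lambda=\lambda(\kappa)$. Taking $t=1/2$ shows that

$$\beta\lambda\ge\tfrac12(1-e^{-1.2})+\sqrt{1-e^{-0.6}}>0.34+0.67>1.$$

Given an optimal LP-solution of an anchored instance, include each facility $v$ in $S$ independently with probability $(1-e^{-\kappa y_v})^{1/\ell}$. By the definition of $\lambda$, this probability is at most $\beta(\lambda-1+y_v)$.

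Define $C$, $Y$, $s_{ih}$ and $U(S)$ as in Section 3, with $T_{ih}$ replaced by the hypergraph of all routes having $c_{iR}\ge\tau_{ih}$. Apply Theorem 4 to this hypergraph with weights $\kappa x_{iR}$. It has an open edge with probability at least $1-e^{-\kappa s_{ih}}\ge\beta s_{ih}$. Therefore

$$\mathbf E\,U(S)\ge\beta C+F-\beta(\lambda-1)F-\beta Y=\beta W_{\rm LP}-(\beta\lambda-1)F.$$

Let $W^*$ be the expected value of the better of the solutions obtained from $S$ and from the empty set. Then $W^*\ge\mathbf E\,U(S)$ and $W^*\ge F$. As $\beta\lambda>1$, it follows that

$$W^*\ge W_{\rm LP}/\lambda(\kappa). \tag{20}$$

*The choice of $\kappa$.* The function $\Lambda$ is concave in $t$, and $\Lambda(\kappa,0)=1$. For $t>0$, the derivative $\partial\Lambda/\partial\kappa$ has the sign of

$$t\,\frac{e^\kappa-1}{e^{\kappa t}-1}-\ell.$$

By (7), this expression is nondecreasing in $\kappa$, so $\Lambda$ is quasi-convex in $\kappa$. At $\kappa=1.2$ the expression is at most $(e^{1.2}-1)/1.2-2<0$. The infima in (18) may therefore be restricted to $\kappa\ge1.2$. Sion's theorem now gives

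$$\inf_{\kappa\ge1.2}\lambda(\kappa)=\max_{0\le t\le1}\ \inf_{\kappa\ge1.2}\Lambda(\kappa,t)=1/\underline\alpha_\ell.$$

The maximum is attained, so (19) shows that $\underline\alpha_\ell>1/2$. From (20) we get $\alpha_\ell\ge\underline\alpha_\ell$.

For part (c), fix a nearly optimal $\kappa$ and compute the probabilities to sufficient precision. Then make the facilities of each route free in turn, as in the proof of Theorem 2(b).

*The upper bounds in part (a).* Proposition 7 gives $\alpha_\ell\le A_\ell(n)$ for every positive integer $n$.

Let $1\le\nu\le\ell$. By concavity, $1-e^{-\kappa/\ell}\ge(\nu/\ell)(1-e^{-\kappa/\nu})$, so (18) gives $\mu_\ell(\ell)\ge(\nu/\ell)^{1/\ell}\mu_\ell(\nu)$. Hence

$$\mu_\ell(\nu)-\mu_\ell(\ell)\le1-(\nu/\ell)^{1/\ell}\le\frac1\ell\ln\frac\ell\nu\le\frac1\nu-\frac1\ell.$$

This says that $A_\ell(\ell)\le A_\ell(\nu)$. Consequently $\underline\alpha_\ell=\inf_{\nu\ge\ell}A_\ell(\nu)$.

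For $\nu\ge\ell$, let $n=\lfloor\nu\rfloor$. Since $\mu_\ell$ is nonincreasing,

$$\frac1{A_\ell(\nu)}-\frac1{A_\ell(n)}\le\frac1n-\frac1\nu\le\frac1{\ell^2}.$$

As $A_\ell\le1$, we obtain $A_\ell(n)\le A_\ell(\nu)+1/\ell^2$. This completes part (a).

*Part (b).* By (19),

$$1/\underline\alpha_\ell\ge1/A_\ell(\ell)\ge2-(1+\ln\ell)/\ell.$$

For $\nu\ge\ell$, take $r^\ell=(\ln\ell)/\ell$ in (6). Then $(1-r^\ell)^\nu\le1/\ell$, and so

$$\frac1{\underline\alpha_\ell}\le1+\frac{((\ln\ell)/\ell)^{1/\ell}}{1-1/\ell}=2-(1+o(1))\frac{\ln\ell}\ell.$$

These two estimates and part (a) give the result. ∎

## 6 Extensions

Several questions remain. We do not know whether the factor $1-1/\min\{p,q\}$ in Theorem 2(a) can be removed. It enters the proof only because a solution must open at least one facility on each level. For $\ell\ge3$, it is natural to ask whether $\alpha_\ell$ equals the infimum of $A_\ell(n)$ over the integers, as it does for $\ell=2$.

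Theorem 8 does not cover the facets lifted from the one-level problem that involve an unbounded number of clients. Example 1, which is not anchored, shows that a ratio of $5/7$ can remain after all lifted facets have been added. The exact ratio of that relaxation is open. Finally, our examples limit what can be proved from the LP-bounds considered here, but they do not exclude a better approximation algorithm based on other relaxations.

## Appendix A

**Proof of (10).** Expanding (5) gives $b=(117-3\sqrt{21})/125$. From $4.58257<\sqrt{21}<4.58258$ we obtain $0.8260<b<0.8261$ and $0.6646<r_0<0.6647$. The bounds on $a=r_0-b/3$ follow. ∎

**Proof of (11).** We may assume that $r=a+bt<1$. We must show that $1-r^2\le e^{-1.7t}$ and that $1-r\le\frac23e^{-1.7t}$.

The concave function $\ln(1-r^2)$ lies below its tangent at $r=0.63$. This tangent has slope $-\sigma$, where $\sigma=1.26/0.6031$ lies between 2.08 and 2.09. Hence

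$$1-r^2\le0.6031\,e^{\sigma(0.63-a)}e^{-\sigma bt}.$$

Here $\sigma(0.63-a)<0.504<-\ln0.6031=0.5056\ldots$, and $\sigma b>1.7$. This gives the first inequality.

Similarly, the tangent to $\ln(1-r)$ at $r=0.55$ gives

$$1-r\le0.45\,e^{(0.55-a)/0.45}e^{-bt/0.45}\le0.45\,e^{0.36}e^{-1.7t}.$$

Since $0.45\,e^{0.36}<0.65$, the second inequality follows. ∎
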